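\documentclass[prl,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsfonts,amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newcommand{\mse}{\mathsf{mse}}
\newcommand{\mmse}{\mathsf{mmse}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{{\rm T}}
\newcommand{\ntr}{\overline{\rm tr}\,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Optimal online compressed sensing from noisy rotation-invariant measurements\\ with subquadratic memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how accurately a signal of length $N$ can be recovered from $\alpha N$ linear measurements, $\alpha<1$, when each measurement is seen once and only $o(N^2)$ bits are kept.
The error is optimized over all decoders and over all rotation-invariant measurement matrices of norm at most one, whose rows may be arbitrarily dependent.
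The signal components are drawn independently from a centered finite mixture of Gaussians and point masses, and both the outputs and the measurement vectors are read with Gaussian noise.
At any fixed positive noise levels, the asymptotic mean square error is bounded below through a scalar Volterra equation.
As the noise on the vectors tends to zero, orthonormal rows and an algorithm with $O(N)$ cost per update come arbitrarily close to this bound.
For Bernoulli--Gaussian signals, the low-noise limit of the optimal error lies strictly below the curve of Rossi, Kabashima and Inoue, but it stays positive for every $\alpha<1$.
\end{abstract}
\maketitle

Compressed sensing (CS) recovers a sparse signal from fewer linear measurements than it has components \cite{Donoho,CandesTao}.
When all the data are processed together, the error vanishes with the noise once the number $\alpha$ of measurements per component exceeds a threshold smaller than one \cite{KWT,Krzakala,WuVerdu12}.
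The natural matrices for a sensor that favors no basis are the rotation-invariant ones.
They include Gaussian matrices and matrices with random orthonormal rows, and the choice between these affects the offline error only through the noise \cite{KWT,VKC}.

Rossi, Kabashima and Inoue asked how much of this survives when every measurement is used once and then discarded \cite{RKI}.
For independent rows, they gave a mean field algorithm with $O(N)$ cost per update and described its error by a differential equation.
The equation arises from the offline equation of state when a ratio $\hat q/\alpha$ is replaced by the derivative $d\hat q/d\alpha$.
For sparse Gaussian signals it never yields perfect recovery, and the authors suggested that this reflects a fundamental gap between online and offline processing.
An online decoder, however, is sensitive to the order of the rows and to the dependence between them.
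The question is therefore what the best combination of matrix and decoder can achieve.

In this letter, we answer this question for rotation-invariant matrices of norm at most one, decoders with $o(N^2)$ bits of memory, and $\alpha<1$.
The prior is a centered finite mixture of Gaussians and point masses.
The lower bound assumes that the outputs and the measurement vectors carry Gaussian noise of fixed, arbitrarily small strength, and it is attained as the noise on the vectors tends to zero.
Orthonormal rows turn out to be optimal, and the optimal error obeys an integral equation with memory in place of the differential equation.
For Bernoulli--Gaussian signals it stays bounded away from zero as the noise vanishes, so no matrix in this class closes the gap.

Optimal online rules for independent examples go back to the statistical mechanics of learning \cite{KinouchiCaticha,Opper}.
Manoel {\it et al.}\ extended the analysis of \cite{RKI} to mini-batches and found the best procedure among those that pass on only marginal distributions \cite{Manoel}.
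Exact optimality is also known among first-order methods for Gaussian matrices \cite{CMW}.
For arbitrary decoders with bounded memory, Raz's work on parities \cite{Raz} led to lower bounds for Gaussian regression and other statistical problems \cite{SSV,OpenAI,Tradeoffs}.
In particular, noiseless regression with subquadratic memory needs order $N\log(1/\epsilon)$ samples to reach accuracy $\epsilon$ \cite{OpenAI}.
Those bounds concern independent samples and give orders of magnitude.
The regression bounds need no noise on the measurement vectors, so our theorem does not contain them.
The difficulty here is that an exact constant is needed although the decoder's memory is correlated with rows that it has not yet seen.

\paragraph{Problem setup.}
The components of $\bm x^0\in\mathbb R^N$ are independent with law $\phi$, a finite mixture of Gaussians and point masses with mean zero and variance $Q_0>0$.
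Fix $0<\alpha<1$ and put $n=\lfloor\alpha N\rfloor$.
A {\em design} is a random $n\times N$ matrix $A$, independent of $\bm x^0$, with operator norm at most one, such that $AO$ has the same law as $A$ for every orthogonal $O$.
Nothing else is assumed about its rows $\bm\Phi^1,\ldots,\bm\Phi^n$, which may be orthogonal, correlated or repeated.
At time $t$ the decoder receives
\begin{equation}
y^t=\bm\Phi^t\cdot\bm x^0+\sigma\xi^t,\qquad
\tilde{\bm\Phi}^t=\bm\Phi^t+\eta\bm z^t,
\end{equation}
with independent $\xi^t\sim{\cal N}(0,1)$ and $\bm z^t\sim{\cal N}(0,I/N)$.

An {\em $M$-bit decoder} holds a state in $\{0,1\}^M$.
It updates the state by an arbitrary measurable function of the old state, $t$, and $(\tilde{\bm\Phi}^t,y^t)$, and it outputs a function $\hat{\bm x}$ of the last state.
These functions may also depend on a random seed and on the Gram matrix $AA^\T$.
We write $\langle\bm a,\bm b\rangle=\bm a\cdot\bm b/N$ and $\|\bm a\|^2=\E\langle\bm a,\bm a\rangle$, so that $\mse=\|\hat{\bm x}-\bm x^0\|^2$.
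Euclidean and Frobenius norms are denoted by $|\cdot|$ and $|\cdot|_F$.

Let $\mmse(q)$ be the least mean square error in estimating a scalar $x^0\sim\phi$ from $qx^0+\sqrt q\,z$, where $z\sim{\cal N}(0,1)$.
Define
\begin{equation}
\nu(q)=\frac1{\mmse(q)}-q,\qquad
\frac1{\nu_\sigma(q)}=\sigma^2+\frac1{\nu\big(q/(1+\sigma^2q)\big)} .
\label{nu}
\end{equation}
The derivative of $\mmse$ is minus the mean square of the posterior variance \cite{GWSV}.
Hence $\nu$ is nondecreasing and locally Lipschitz, with $\nu(0)=1/Q_0$.
The function $\nu_\sigma$ is also nondecreasing and locally Lipschitz, and $0<\nu_\sigma\le\sigma^{-2}$.
For $\sigma>0$, the Volterra equation
\begin{equation}
q(\alpha)=\int_0^\alpha\frac{\nu_\sigma(q(s))}{(1-\alpha+s)^2}\,ds
\label{volterra}
\end{equation}
therefore has a unique continuous solution on $[0,1)$, which depends continuously on $\sigma$.
Put
\begin{equation}
E_\sigma(\alpha)=\mmse\left(\frac{q(\alpha)}{1+\sigma^2q(\alpha)}\right).
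\label{E}
\end{equation}

\begin{theorem}
Let $\phi$ be as above, $0<\alpha<1$ and $\sigma>0$.
\begin{itemize}
\item[(a)] For every fixed $\eta>0$, every sequence of designs and every sequence of decoders with $M=o(N^2)$ bits,
\[
\liminf_{N\to\infty}\mse\ge E_\sigma(\alpha).
\]
\item[(b)] Let $A$ have uniformly random orthonormal rows.
For every $\epsilon>0$ there are constants $C$ and $\eta_0>0$, and a decoder using $CN$ operations per update and $CN\log N$ bits, such that
\[
\limsup_{N\to\infty}\mse\le E_\sigma(\alpha)+\epsilon\qquad\text{for } 0\le\eta\le\eta_0 .
\]
\end{itemize}
\end{theorem}

In (b), one evaluation of a fixed scalar function counts as one operation.
Both parts rest on a single recursion.
It can be defined for every design of full rank, and it always has the same asymptotic error.
For orthonormal rows it runs online, which gives (b).
For (a), we show that its residual is nearly orthogonal to the output of any decoder with small memory.

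\paragraph{Bayesian denoising and online algorithm.}
We move the output noise into the signal.
Let $x=x^0+\sigma z'$ with an independent standard Gaussian $z'$, let $\phi_\sigma$ be the density of $x$, and put $\psi=(\ln\phi_\sigma)'$.
Given $h=qx+\sqrt q\,z$, the posterior density of $x$ is $\pi(x)\propto\phi_\sigma(x)e^{hx-qx^2/2}$.
Let $m_q(h)$ be its mean and $v(q)$ its average variance.
The posterior mean of $x^0$ is
\begin{equation}
m_q^0(h)=m_q(h)+\sigma^2\big(q\,m_q(h)-h\big),
\label{m0}
\end{equation}
because $\E[x^0|x]=x+\sigma^2\psi(x)$ and $(\ln\pi)'$ has mean zero under $\pi$.
Its error is $\mmse(q/(1+\sigma^2q))$.

In Gaussian noise of variance $t$, the least error equals $t-t^2{\cal J}$, where ${\cal J}$ is the Fisher information of the observation.
Applying this to $h/q$ with $t=1/q$ and with $t=1/q+\sigma^2$ gives
\[
\nu_\sigma(q)=1/v(q)-q .
\]

We also use the Stein kernel \cite{Stein} of the posterior,
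\begin{equation}
F_q(x,h)=\frac1{\pi(x)}\int_x^\infty(u-m_q(h))\pi(u)\,du,\qquad
\partial_xF_q+(\psi(x)+h-qx)F_q=-(x-m_q(h)).
\label{stein}
\end{equation}
It is bounded uniformly in $x$, $h$ and $q\ge0$.
Indeed, if $s^2$ is the largest variance in the mixture $\phi_\sigma$, then $\psi(x)+x/s^2$ is bounded.
Thus $(\ln\pi)'=-\lambda(x-\mu)+O(1)$ with $\lambda=q+s^{-2}$ and $\mu=h/\lambda$, and averaging over $\pi$ gives $|m_q(h)-\mu|\le C$.
For $x\ge\mu$,
\[
|F_q(x,h)|\le\int_0^\infty(x-\mu+t+C)\,e^{-\lambda(x-\mu)t-\lambda t^2/2+Ct}\,dt\le C'.
\]
For $x\le\mu$ we integrate from $-\infty$ instead.
The derivative $m_q'(h)$ is the posterior variance $\int F_q\pi\,dx$, so $m_q$ is Lipschitz.

Divide the rows into $L$ consecutive blocks of $\delta N$ rows, with $\delta=\alpha/L$.
We suppress rounding, which amounts to adding or ignoring at most $L$ rows and changes the constants below by $O(1/N)$.
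Suppose that $A=BO$, where $B$ is deterministic of rank $n$ and $O$ is Haar orthogonal.
For $0\le j\le l\le L$, let $\Pi_{jl}$ be the orthogonal projection onto the common kernel of the rows in blocks $j+1,\ldots,l$, so that $\Pi_{ll}=I$.
With $\ntr=N^{-1}{\rm tr}$, put
\[
\tau_{jl}=\ntr\Pi_{jl}=1-(l-j)\delta,\qquad
W_{jl}=\Pi_{jl}/\tau_{jl},\qquad \Pi=\Pi_{0L},\qquad W=W_{0L}.
\]

Let $\bm x=\bm x^0+\sigma\bm z'$ and $\bm\beta_l=\bm g_1+\cdots+\bm g_l$, where $\bm z'$ and the $\bm g_i$ are independent standard Gaussian vectors.
The recursion has a parameter $0\le\theta\le\delta^2$, which is zero in the algorithm and positive in the proof of (a).
For any sequence, write $\Delta a_j=a_j-a_{j-1}$, with $a_{-1}=0$.
For $l=0,\ldots,L$, define
\begin{align}
q_l&=\sum_{j<l}\big(\tau_{jl}^{-1}-1\big)\Delta\nu_j+l\theta,
\qquad \nu_l=\nu_\sigma(q_l),\qquad v_l=v(q_l),\label{ql}\\
\bm h_l&=\sum_{j<l}\Big[\tau_{jl}^{-1}(I-\Pi_{jl})\bm d_j+\big(\tau_{jl}^{-1}-1\big)\Delta\bm c_j\Big]
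+l\theta\bm x+\sqrt\theta\,\bm\beta_l,\label{hl}\\
\bm c_l&=m_{q_l}(\bm h_l)/v_l-\bm h_l,\qquad
\bm\chi_l=\nu_l\bm x-\bm c_l,\qquad \bm d_l=\Delta\bm\chi_l .\label{cl}
\end{align}
Scalar functions act componentwise.
Note that $\bm c_0=0$ and $\bm d_0=\nu_0\bm x$.
The vector $\bm c_l$ is the divergence-free estimate of orthogonal and vector approximate message passing \cite{MaPing,RSF,Takeuchi}.
As in long-memory message passing \cite{LHK}, all earlier estimates are retained.
Here each increment $\bm d_j$ is compared only with the rows that arrive after it has been computed.

Substitution gives two identities that we use repeatedly:
\begin{equation}
\bm\zeta_l:=\bm h_l-q_l\bm x=\sum_{j<l}(I-W_{jl})\bm d_j+\sqrt\theta\,\bm\beta_l,
\qquad
\bm\chi_l=\frac{\bm x-m_{q_l}(\bm h_l)}{v_l}+\bm\zeta_l .
\label{ident}
\end{equation}

For orthonormal rows, $A\bm z'$ is white noise, so we may take $y^t=\bm\Phi^t\cdot\bm x$.
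The online algorithm sets $\theta=0$ and stores the vectors $\bm c_j$ together with accumulators $\bm r_j$, which start at zero.
It has two steps.
\begin{itemize}
\item {\bf Back-projection:} When a measurement of block $l$ arrives, update, for every $j<l$,
\begin{equation}
\bm r_j\leftarrow\bm r_j+\tilde{\bm\Phi}^t\big(\Delta\nu_j\,y^t-\tilde{\bm\Phi}^t\cdot\Delta\bm c_j\big).
\end{equation}
\item {\bf Denoising:} At the end of block $l$, compute $\bm h_l$ from (\ref{hl}) with $\bm r_j$ in place of $(I-\Pi_{jl})\bm d_j$, and compute $\bm c_l$ from (\ref{cl}).
\end{itemize}
The output is $m^0_{q_L}(\bm h_L)$, and the cost is $O(LN)$ per update.
For $\eta=0$, orthonormality gives $\bm r_j=(I-\Pi_{jl})\bm d_j$ exactly.

\paragraph{Macroscopic analysis.}
Summation by parts turns (\ref{ql}) into
\[
q_l=\sum_{j<l}\int_{j\delta}^{(j+1)\delta}\frac{\nu_\sigma(q_j)\,ds}{(1-l\delta+s)^2}+l\theta .
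\]
This is the Euler scheme for (\ref{volterra}).
By induction in (\ref{ql}), $0<\Delta q_l\le\sigma^{-2}(1-\alpha)^{-2}\delta+\theta$ for $l\ge1$.
The Lipschitz property of $\nu_\sigma$ and Gr\"onwall's inequality give
\begin{equation}
0\le\Delta\nu_l\le C\delta\quad(l\ge1),\qquad |q_L-q(\alpha)|\le C\delta,
\label{euler}
\end{equation}
with $C$ independent of $L$.
The next lemma uses the conditioning method for Haar matrices \cite{RSF,Takeuchi}.

\begin{lemma}
\label{se}
Fix $L$ and $\theta$, and let $B$ be any sequence of matrices of rank $n$.
As $N\to\infty$, the empirical law of the components of $(\bm x^0,\bm x,\bm\zeta_0,\ldots,\bm\zeta_L)$ converges in probability, together with its second moments.
In the limit, $(\zeta_l)$ is centered Gaussian and independent of $(x^0,x)$, with $\E\zeta_k\zeta_l=q_{\min(k,l)}$.
Moreover, in probability,
\begin{equation}
\langle\bm d_i,\bm d_j\rangle\to\mathbf 1_{i=j}\Delta\nu_j,\qquad
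\langle\bm d_i,W\bm d_j\rangle\to\mathbf 1_{i=j}\Delta\nu_j,\qquad
\langle\bm g_i,W\bm d_j\rangle\to0 .
\label{orth}
\end{equation}
\end{lemma}

\begin{proof}
Let ${\cal U}_j=\{W_{jl}:j<l\le L\}\cup\{W\}$.
Each $U\in{\cal U}_j$ equals $O^\T\tilde UO$ for a deterministic $\tilde U$ of bounded norm, and $\ntr U=1$.
We first reveal $\bm x^0$, $\bm x$ and the $\bm g_i$.
At stage $j=0,1,\ldots,L$ we reveal $O\bm d_j$ and then $U\bm d_j$ for $U\in{\cal U}_j$.
The vector $\bm d_j$ is determined before stage $j$.

We prove by induction that, up to errors of length $o(\sqrt N)$, the vectors $(U-I)\bm d_j$ are centered Gaussian and independent of all earlier stages.
Their components are independent, with covariances $\Delta\nu_j(\ntr UU'-1)$ for $U,U'\in{\cal U}_j$.

Assume this for the stages before $j$.
For $i<k\le l$ the kernels are nested, so $\ntr W_{ik}W_{il}=1/\tau_{ik}$, whatever $B$ is.
By (\ref{ql}) and (\ref{ident}), $\zeta_0,\ldots,\zeta_j$ then have the stated limit law.
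In that law, $\chi_i$ is a Lipschitz function of $(x,\zeta_i)$ whose derivative in $\zeta_i$ has mean $1-\E m'_{q_i}/v_i=0$.
Gaussian integration by parts shows that $\chi_i$ is orthogonal to each of the Gaussian variables in the construction.

For $i\le j$, the observation $h_j$ is sufficient for $x$ given $(h_i,h_j)$.
Writing $m_i=m_{q_i}(h_i)$, we get $\E(x-m_j)(x-m_i)=v_j$.
Integration by parts gives $\E\zeta_j(x-m_i)=-q_iv_i$.
Hence
\[
\E\chi_j\chi_i=\frac{\E\chi_j(x-m_i)}{v_i}=\frac{1-q_iv_i}{v_i}=\nu_i .
\]
It follows that $\langle\bm d_j,\bm d_j\rangle\to\Delta\nu_j$, and that $\bm d_j$ is asymptotically orthogonal to $\bm d_i$ and $U\bm d_i$ for $i<j$ and $U\in{\cal U}_i$.

Let $K$ be the span of these earlier vectors.
If $\phi$ is Gaussian, then $\bm d_i=0$ identically for $i\ge1$, and these stages are omitted.
Otherwise $\Delta\nu_i>0$, since $\E d_i^2=0$ would force $m_{q_i}$ to be affine.
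The matrices in $\{I\}\cup{\cal U}_i$ are multiples of nested projections with distinct normalized traces.
The limiting Gram matrix of the vectors spanning $K$ is therefore nonsingular, and the projection of $\bm d_j$ onto $K$ has length $o(\sqrt N)$.

Given the earlier stages, $O$ is a uniformly random isometry from $K^\perp$ to $(OK)^\perp$.
So $O\bm d_j$ is $\sqrt{\Delta\nu_j}$ times a fresh standard Gaussian vector, up to $o(\sqrt N)$.
The vectors $(\tilde U-I)O\bm d_j$ are then asymptotically orthogonal to $OK$ and to $O\bm d_j$, and their overlaps tend to $\Delta\nu_j(\ntr UU'-1)$.
Conditioning also on $O\bm d_j$ and applying $O^\T$ to these vectors completes the induction.

Finally, (\ref{orth}) follows by writing $W\bm d_j=\bm d_j+(W-I)\bm d_j$.
\end{proof}

All vectors in the recursion have length at most $C_L(\sqrt N+|\bm x|+\sum_i|\bm g_i|)$.
Their overlaps consequently converge in every $L^p$.

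\begin{proof}[Proof of Theorem 1(b)]
For $\eta=0$, Lemma \ref{se} shows that the error of the algorithm tends to $\mmse(q_L/(1+\sigma^2q_L))$.
By (\ref{euler}), this is within $\epsilon/2$ of $E_\sigma(\alpha)$ for large $L$.
Fix such an $L$.

The output is formed by a bounded number of Lipschitz maps and multiplications by submatrices of $A$ or their transposes.
The noise on the vectors changes $A$ by a matrix whose operator norm is $O(\eta)$ in every $L^p$.
It therefore changes the output by $O(\eta)$ in $\|\cdot\|$, uniformly in $N$.
By the same stability, rounding and truncating each of the $O(LN)$ registers to $O(\log N)$ bits changes the output by $o(1)$.
\end{proof}

\paragraph{Rotating the rows into their kernel.}
We turn to part (a), beginning with four reductions.

Projecting $\hat{\bm x}$ onto the ball of radius $2\sqrt{Q_0N}$ raises the error by at most $o(1)$, so we assume $|\hat{\bm x}|\le C\sqrt N$.

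Conditionally on $AA^\T$, a design has the form $BO$.
It suffices to treat the most favorable deterministic sequence $B$.

For each $N$, the joint law of $\bm x^0$ and the noisy data is continuous in $B$ in total variation.
We may thus assume that $B$ has rank $n$.

Lastly, denote the true noise levels by $\sigma_*$ and $\sqrt2\,\eta$, and fix $0<\sigma<\sigma_*$.
With $\bm x=\bm x^0+\sigma\bm z'$, the outputs can be generated as $A\bm x$ plus independent Gaussian noise of covariance
\[
\sigma_*^2I-\sigma^2BB^\T\succeq(\sigma_*^2-\sigma^2)I .
\]
We prove the bound $E_\sigma(\alpha)$ and then let $\sigma\uparrow\sigma_*$.

Run the recursion (\ref{ql})--(\ref{cl}) on the true $\bm x$ and $A$, with $\theta=\delta^2$.
The decoder does not see it.
Put $\bm\kappa_j=W\bm\chi_j$, and let $D_l$ be the diagonal matrix with entries $F_{q_l}(x_p,h_{l,p})/v_l$.
These entries are bounded uniformly in $l$ and $L$.
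For an $n\times N$ matrix $Z$, define
\begin{align}
\bm f_l[Z]&=\sum_{j=0}^l(I-W_{jl})A^\T ZW\bm d_j
=\sum_{j=1}^l(W_{jl}-W_{j-1,l})A^\T Z\bm\kappa_{j-1},\label{f}\\
\bm{\mathcal E}_l[Z]&=\eta^{-1}\big(A^\T Z\bm\kappa_l+(D_l-I)\bm f_l[Z]\big).
\end{align}
The next lemma makes no assumption on memory.
It states that, apart from an explicit term linear in the noise, no low-rank function of the noisy data captures any part of $\bm\kappa_l$.

\begin{lemma}
\label{ward}
Fix $L$ and $1\le k\le l\le L$.
Let $Z$ be independent of the variables above, with independent ${\cal N}(0,1/N)$ entries in the first $k$ blocks and zeros elsewhere.
Call a quantity {\em observable} if it is a function of the first $k$ blocks of $A+\eta Z$ and of $\bm y$, and of further independent randomness.
\begin{itemize}
\item[(i)] Let $H$ be an observable $n\times N$ matrix with $\E|H|_F^2=o(N)$, whose operator norm has moments of all orders bounded in $N$. Then
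\[
\|H\bm\omega\|\to0,\qquad \bm\omega:=\bm\kappa_l-\sqrt\theta\,\bm\beta_l+\bm{\mathcal E}_l[Z].
\]
\item[(ii)] Let $k=l=L$, and let $\hat{\bm x}$ be observable with $|\hat{\bm x}|\le C\sqrt N$.
With $D^0=(1+\sigma^2q_L)v_LD_L-\sigma^2I$,
\[
\E\langle\hat{\bm x},\bm x^0-m^0_{q_L}(\bm h_L)\rangle=-\eta^{-1}\E\langle\hat{\bm x},D^0\bm f_L[Z]\rangle+o(1).
\]
\end{itemize}
\end{lemma}

\begin{proof}
We integrate by parts in $(\bm x,O)$, holding fixed $\bm h_1,\ldots,\bm h_l$ and the arguments of observable quantities.
The $\bm c_j$ with $j\le l$ are then constants, whereas $Z$ and the $\bm g_i$ become functions of $(\bm x,O)$.

The joint density ${\cal P}$, relative to Lebesgue and Haar measure, is $\prod_p\phi_\sigma(x_p)$ times three Gaussian factors.
They belong to $A+\eta Z$, to $\bm y$, and to the increments of (\ref{hl}).
For a vector field $X$, put ${\cal D}X={\rm div}X+X\ln{\cal P}$.
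Then
\begin{equation}
\E[({\cal D}X)\varphi]=-\E[X\varphi].
\label{ibp}
\end{equation}
There are no boundary terms below, since ${\cal P}$ has Gaussian tails in $\bm x$ and the fields and test functions grow polynomially.
In this proof constants may depend on $L$.
The symbol $\bm o$ stands for a random vector with $\|\bm o\|\to0$.

{\it Elementary rotations.}
Let $U=O^\T\tilde UO$, where $\tilde U$ is deterministic, symmetric and bounded, and suppose that $U\Pi=0$.
For a fixed $\bm u\in\mathbb R^N$, put $\bm a=U\bm u$ and $\bm w=W\bm d_j$.
Thus $\bm a$ lies in the row space of $A$ and $\bm w$ lies in its kernel.
Let $R=R_j(U,\bm u)$ be the field that fixes $\bm x$ and rotates all rows by the generator $(\bm a\bm w^\T-\bm w\bm a^\T)/N$.
For any of the projections $P=I-\Pi_{ii'}$,
\begin{equation}
R(A)=-\frac{A\bm a\,\bm w^\T}N,\qquad
R(P)=-\frac{P\bm a\,\bm w^\T+\bm w\,(P\bm a)^\T}N .
\label{move}
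\end{equation}

Let ${\cal L}_{pp'}$ be the divergence-free field with generator $J_{pp'}=\bm e_p\bm e_{p'}^\T-\bm e_{p'}\bm e_p^\T$.
Since ${\cal L}_{pp'}U=[J_{pp'},U]$,
\[
\sum_p{\cal L}_{pp'}(U\bm u)_p=N\big((U-\ntr U)\bm u\big)_{p'} .
\]
The same formula holds for $W\bm d_j$, because $\bm d_j$ does not depend on $O$ in the present coordinates.
Using $UW=0$, we obtain
\begin{equation}
{\rm div}R=\frac1N\sum_{p,p'}{\cal L}_{pp'}(a_pw_{p'})
=\bm w\cdot(U-\ntr U)\bm u-\bm a\cdot(W-I)\bm d_j
=\bm u\cdot\big(U-(\ntr U)W\big)\bm d_j .
\label{div}
\end{equation}
The Gaussian factor of $A+\eta Z$ contributes to $R\ln{\cal P}$ the amount
\begin{equation}
\frac N\eta\,{\rm tr}\big(Z^\T R(A)\big)=-\eta^{-1}\bm u\cdot UA^\T ZW\bm d_j .
\label{score}
\end{equation}

{\it Two fields that nearly preserve the recursion.}
Define
\[
V[\bm u]=\bm u\cdot\nabla_{\bm x}+\sum_{j=0}^lR_j\big((I-\Pi)(I-W_{jl}),\bm u\big),\qquad
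V'[\bm u]=\sum_{j=0}^lR_j\big((I-\Pi)W_{jl},\bm u\big).
\]
We have $\Pi W_{jl}=W_{jl}\Pi=\Pi/\tau_{jl}$.
Hence $U-(\ntr U)W$ equals $I-W_{jl}$ for the $j$th matrix in $V$, and equals $W_{jl}-W$ for the $j$th matrix in $V'$.

Consider the Gaussian factor belonging to (\ref{hl}).
The terms $\theta\bm x$ in the increments contribute $\sqrt\theta\,\bm u\cdot\bm\beta_l$ to $V[\bm u]\ln{\cal P}$ and nothing to $V'[\bm u]\ln{\cal P}$.
Every other contribution is a constant times the scalar product of some $\bm g_b$ with the derivative of $P\bm d_i$, where $P=I-\Pi_{ii'}$ and $i<i'\le l$.
By (\ref{move}) and (\ref{orth}),
\[
\bm g_b\cdot R_j(U,\bm u)(P\bm d_i)
=-\langle W\bm d_j,\bm d_i\rangle\,\bm u\cdot UP\bm g_b-\langle W\bm d_j,\bm g_b\rangle\,\bm u\cdot UP\bm d_i
=-\mathbf 1_{i=j}\Delta\nu_i\,\bm u\cdot UP\bm g_b+\bm u\cdot\bm o,
\]
where $\bm o$ does not depend on $\bm u$.
For $j=i$, we have $UP=0$ in $V'$ and $UP=P$ in $V$.
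The surviving term in $V$ cancels against $\bm g_b\cdot(\bm u\cdot\nabla_{\bm x})(P\bm d_i)=\Delta\nu_i\,\bm u\cdot P\bm g_b$.

The Gaussian factor of $\bm y$ has bounded inverse covariance and mean $A_{\le k}\bm x$, where $A_{\le k}$ consists of the first $k$ blocks.
Since $\bm x=\bm d_0/\nu_0$, we have $\langle W\bm d_j,\bm x\rangle\to\mathbf 1_{j=0}$.
Also $A_{\le k}W_{0l}=0$, because $k\le l$.
By (\ref{move}), the derivative of the mean along either field is therefore $\bm u$ multiplied by a matrix whose operator norm tends to zero in every $L^p$.
This factor contributes only $\bm u\cdot\bm o$.

Collecting these terms with (\ref{div}) and (\ref{score}), and using (\ref{ident}), we find
\begin{align}
{\cal D}V[\bm u]&=\bm u\cdot\Big(\psi(\bm x)+\bm\zeta_l-\eta^{-1}\bm f_l[Z]+\bm o\Big),\label{DV}\\
{\cal D}V'[\bm u]&=\bm u\cdot\Big(\frac{\bm x-m_{q_l}(\bm h_l)}{v_l}+\sqrt\theta\,\bm\beta_l-\bm\kappa_l
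-\eta^{-1}\big(A^\T Z\bm\kappa_l-\bm f_l[Z]\big)+\bm o\Big).\label{DV'}
\end{align}

{\it Part (i).}
Put $X_p=-(D_l)_{pp}V[\bm e_p]-V'[\bm e_p]$.
By the product rule, (\ref{stein}), (\ref{DV}) and (\ref{DV'}), the vector with components ${\cal D}X_p$ equals $\bm\omega+\bm o$.
Apply (\ref{ibp}) to $X_p$ and $\varphi=(H^\T H\bm\omega)_p$, and sum over $p$.
Since $H$ is held fixed, this gives
\begin{equation}
\|H\bm\omega\|^2\le o(1)+\frac1N\Big(\E|H^\T H|_F^2\Big)^{1/2}\Big(\E\sum_p|X_p\bm\omega|^2\Big)^{1/2}.
\label{CS}
\end{equation}
The assumptions on $H$ imply $\E|H^\T H|_F^2=o(N)$.
It remains to show that the last expectation is $O(N)$.

Let $\Lambda$ denote any polynomial in the operator norm of $Z$, in $|\bm x|/\sqrt N$, and in the $|\bm g_i|/\sqrt N$.
Along $X_p$, the derivative of $\bm x$ has bounded length, and the derivatives of $A$, $Z$ and all projections have operator norm at most $\Lambda/\sqrt N$.
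By (\ref{hl}), the derivative of $\bm\beta_l$ has length at most $\Lambda$.
The vectors occurring in $\bm\omega$ have length at most $\Lambda\sqrt N$, and only the $p$th entry of $D_l$ changes.
Therefore
\[
|X_p\bm\omega|\le\Lambda+C\,|\partial_xF_{q_l}(x_p,h_{l,p})|\,|(\bm f_l[Z])_p| .
\]
By (\ref{stein}), $|\partial_xF_{q_l}|\le C(1+|x_p|+|h_{l,p}|)$.
Given $\bm x$, $O$ and the $\bm g_i$, each $(\bm f_l[Z])_p$ is centered Gaussian with variance at most $C\sum_j|\bm d_j|^2/N$.
Squaring and summing over $p$ gives $O(N)$, as required.

{\it Part (ii).}
Take $X_p=-D^0_{pp}V[\bm e_p]$.
By (\ref{m0}), (\ref{stein}) and (\ref{DV}), the vector with components ${\cal D}X_p$ is
\[
\bm x+\sigma^2\psi(\bm x)-m^0_{q_L}(\bm h_L)+\eta^{-1}D^0\bm f_L[Z]+\bm o .
\]
Apply (\ref{ibp}) with $\varphi=\hat x_p$, for which $X_p\varphi=0$, and sum over $p$.
The data depend on $\bm x^0$ only through $\bm x$.
We may therefore replace $\bm x+\sigma^2\psi(\bm x)=\E[\bm x^0|\bm x]$ by $\bm x^0$.
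\end{proof}

\paragraph{Limit imposed by memory.}
The decoder's output feels the noise term in Lemma \ref{ward}(ii) only through the part of the noise that the decoder remembers.
That part is close to a matrix of low rank, so Lemma \ref{ward}(i) bounds its effect in terms of the noise remembered earlier.

\begin{proof}[Proof of Theorem 1(a)]
From now on, $C$ may depend on $\phi$, $\alpha$, $\sigma$ and $\eta$, but not on $L$.
We let $N\to\infty$ first, with $L$ fixed.

Write the noise on the measurement vectors as $\eta\sum_b(G_b+G_b')$.
Here $G_b$ and $G_b'$ are independent $n\times N$ matrices with independent ${\cal N}(0,1/N)$ entries in block $b$ and zeros elsewhere.
Let $S_b$ be the decoder's state after block $b$.
Let ${\cal F}_b$ be generated by $S_1,\ldots,S_b$ together with $\bm x^0$, $\bm x$, $O$, $\bm y$, the seed, and all $\bm g_i$ and $G_i'$.
The matrix $G_b$ is independent of ${\cal F}_{b-1}$.
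The remembered noise is
\[
H_b=\E[G_b|{\cal F}_b].
\]
It has the following properties.
\begin{itemize}
\item $\E[H_b|{\cal F}_{b-1}]=0$.
Also $\E[G_b|{\cal F}_k]=H_b$ for $k\ge b$, since later states depend on $G_b$ only through $S_b$.
\item $H_b$ is a function of $S_{b-1}$, $S_b$, the seed, and block $b$ of $\bm y$ and of $A+\eta G_b'$.
\item By Jensen's inequality, its operator norm has moments of all orders bounded in $N$.
\item $\E|H_b|_F^2\le2M\ln2/N=o(N)$.
Indeed, the conditional law of $G_b$ has relative entropy at least $N|H_b|_F^2/2$ from its Gaussian law, and this relative entropy is on average at most the entropy of $S_b$.
\end{itemize}

For $1\le k\le l\le L$, apply Lemma \ref{ward}(i) with $Z=\sum_{b<k}G_b+G_k'$ and $H=H_k$.
This $H$ is observable, the further randomness being $G_1',\ldots,G_{k-1}'$, $G_k$ and the seed.
Since $\bm{\mathcal E}_l$ is linear, conditional expectation given ${\cal F}_k$ yields
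\begin{equation}
\|H_k(\bm\kappa_l-\bm\varepsilon_l^k)\|\to0,\qquad
\bm\varepsilon_l^k:=\sqrt\theta\,\bm\beta_l-\bm{\mathcal E}_l[G_k']-\sum_{b<k}\bm{\mathcal E}_l[H_b].
\label{replace}
\end{equation}
The vector $\bm\varepsilon_l^k$ is ${\cal F}_{k-1}$-measurable.
Put
\[
\gamma_k=\max_{l\ge k}\,\limsup_{N\to\infty}\|\bm\varepsilon_l^k\|^2 .
\]

We need one Gaussian estimate.
If $(A,\bm u,\bm u_1,\ldots,\bm u_l)$ is independent of $G_b$, then
\begin{equation}
\|A^\T G_b\bm u\|^2\le\delta\|\bm u\|^2,\qquad
\Big\|\sum_{j=1}^l(W_{jl}-W_{j-1,l})A^\T G_b\bm u_j\Big\|^2\le C\delta\max_j\|\bm u_j\|^2 .
\label{ito}
\end{equation}
The first bound holds because block $b$ of $A$, denoted by $A_b$, has $|A_b|_F^2\le\delta N$.
For the second, write
\[
W_{jl}-W_{j-1,l}=\tau_{jl}^{-1}P_j-\big(\tau_{j-1,l}^{-1}-\tau_{jl}^{-1}\big)\Pi_{j-1,l},
\qquad P_j=\Pi_{jl}-\Pi_{j-1,l}.
\]
The $P_j$ are mutually orthogonal projections.
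The numbers $|A_bP_j|_F^2$ are deterministic and sum to at most $\delta N$, and
\[
\|P_jA^\T G_b\bm u_j\|^2=N^{-1}|A_bP_j|_F^2\,\|\bm u_j\|^2 .
\]
This handles the terms containing $P_j$.
The remaining coefficients are positive and sum to at most $1/(1-\alpha)$, so the triangle inequality and the first bound handle the rest.

Now fix $b\le l$.
For $j<b$, both $W_{jl}$ and $W_{j-1,l}$ annihilate the rows of block $b$.
Only the terms with $j\ge b$ therefore contribute to the last sum in (\ref{f}) when $Z=H_b$.
By (\ref{replace}), up to errors that vanish as $N\to\infty$, we may substitute
\[
H_b\bm\kappa_l\ \to\ H_b\bm\varepsilon_l^b,\qquad
H_b\bm\kappa_{j-1}\ \to\ H_b(\bm\varepsilon_j^b-W\bm d_j)\quad(b\le j\le l).
\]
By (\ref{euler}) and (\ref{orth}), $\limsup\|W\bm d_j\|^2\le C\delta$ for $j\ge1$.
The vectors to which $H_b$ is now applied are ${\cal F}_{b-1}$-measurable.
Jensen's inequality lets us replace $H_b$ by $G_b$, and (\ref{ito}) gives
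\begin{equation}
\limsup_{N\to\infty}\Big(\|\bm f_l[H_b]\|^2+\|\bm{\mathcal E}_l[H_b]\|^2\Big)\le C\delta(\gamma_b+\delta).
\label{step}
\end{equation}

Next, $\limsup\|\bm\kappa_j\|^2\le\nu_j/(1-\alpha)^2\le C$.
So (\ref{ito}), applied to $G_k'$, gives $\limsup\|\bm{\mathcal E}_l[G_k']\|^2\le C\delta$.
Also $\|\sqrt\theta\,\bm\beta_l\|^2\le L\delta^2\le\delta$.
The vectors $\bm{\mathcal E}_l[H_b]$ are martingale differences in $b$, so their squared norms add.
Hence
\[
\gamma_k\le C\delta+C\delta\sum_{b<k}(\gamma_b+\delta).
\]
Since $L\delta=\alpha$, Gr\"onwall's inequality gives $\gamma_k\le C\delta$ for all $k$.

Finally, apply Lemma \ref{ward}(ii) with $Z=\sum_bG_b$.
The output $\hat{\bm x}$ is ${\cal F}_L$-measurable, so each $G_b$ on the right-hand side may be replaced by $H_b$.
The vectors $\bm f_L[H_b]$ are again martingale differences, and $D^0$ is bounded uniformly in $L$.
With $\bm m=m^0_{q_L}(\bm h_L)$, (\ref{step}) gives
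\[
\limsup_{N\to\infty}\big|\E\langle\hat{\bm x},\bm x^0-\bm m\rangle\big|\le C\sqrt\delta .
\]
By Lemma \ref{se}, both $\E\langle\bm x^0,\bm x^0-\bm m\rangle$ and $\|\bm x^0-\bm m\|^2$ tend to $E^{(L)}=\mmse(q_L/(1+\sigma^2q_L))$.
The Cauchy--Schwarz inequality for $\bm x^0-\hat{\bm x}$ and $\bm x^0-\bm m$ then shows that
\[
\liminf_{N\to\infty}\sqrt{\mse\cdot E^{(L)}}\ge E^{(L)}-C\sqrt\delta .
\]
As $L\to\infty$, (\ref{euler}) gives $E^{(L)}\to E_\sigma(\alpha)>0$.
Letting $\sigma\uparrow\sigma_*$ completes the proof.
\end{proof}

\paragraph{Examples.}
For a Gaussian prior, $\nu_\sigma=1/(Q_0+\sigma^2)$ is constant, and (\ref{volterra}) gives $E_\sigma(\alpha)=Q_0-\alpha Q_0^2/(Q_0+\sigma^2)$.
This is the offline error for orthonormal rows, so online processing costs nothing in this case.

The standard CS scenario of \cite{RKI} has the Bernoulli--Gaussian prior
\[
\phi=(1-\rho)\delta_0+\rho\,{\cal N}(0,Q_0/\rho),\qquad 0<\rho<1 .
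\]
Revealing whether $x^0$ is zero shows that $\mmse(q)\ge\rho/(q+\rho/Q_0)$.
Thus $\nu(q)\le q/\rho+1/Q_0$, and (\ref{volterra}) has a finite solution on $[0,1)$ also for $\sigma=0$.
This defines $E_0(\alpha)>0$.
Since $\nu_\sigma$ increases to $\nu$ as $\sigma\downarrow0$, the error $E_\sigma(\alpha)$ decreases to $E_0(\alpha)$.

Without noise, the offline equation of state is $q/\alpha=1/\mmse(q)$, and the online equation of \cite{RKI} is $dq/d\alpha=1/\mmse(q)$ with $q(0)=0$.
Substituting $1/\mmse(q)=q+\nu(q)$ puts them in the same form as ours:
\begin{equation}
\begin{array}{lll}
\text{offline:}&\quad&\displaystyle q(\alpha)=\int_0^\alpha(1-\alpha+s)^{-2}\,\nu(q(\alpha))\,ds,\\[10pt]
\text{optimal online:}&&\displaystyle q(\alpha)=\int_0^\alpha(1-\alpha+s)^{-2}\,\nu(q(s))\,ds,\\[10pt]
\text{online algorithm of \cite{RKI}:}&&\displaystyle q(\alpha)=\int_0^\alpha e^{\alpha-s}\,\nu(q(s))\,ds .
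\end{array}
\label{three}
\end{equation}
The first two lines differ only in causality.
Offline, every measurement benefits from the final estimate, whereas online it benefits only from the estimate available when it arrives.
The second and third lines differ in their kernels, which measures the gain from orthogonality.

\begin{corollary}
Let $\phi$ be Bernoulli--Gaussian and $0<\alpha<1$.
\begin{itemize}
\item[(i)] For any fixed $\sigma,\eta>0$, any rotation-invariant matrices whose operator norm is bounded by a constant with probability tending to one, and any decoders with $o(N^2)$ bits, $\liminf\mse\ge E_0(\alpha)>0$.
Orthonormal rows and the algorithm above come arbitrarily close to $E_0(\alpha)$ as $\eta$ and then $\sigma$ tend to zero.
\item[(ii)] $E_0(\alpha)$ is strictly smaller than the error given by the noiseless differential equation of \cite{RKI}.
\item[(iii)] $E_0(\alpha)\sim\rho Q_0(1-\alpha)$ as $\alpha\uparrow1$.
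\end{itemize}
\end{corollary}

\begin{proof}
(i) Condition on the norm being at most a constant $K$, and divide the data by $K$.
Theorem 1(a) gives the bound $E_{\sigma/K}(\alpha)\ge E_0(\alpha)$.
The second statement follows from Theorem 1(b).

(ii) For $0<u<1$ we have $(1-u)^{-2}>e^u$.
As $\nu$ is positive and nondecreasing, Picard iteration shows that the solution of the second line of (\ref{three}) dominates that of the third.
One more substitution makes the inequality strict for $\alpha>0$, and $\mmse$ is strictly decreasing.

(iii) Split the integral in (\ref{volterra}) at $s=1/2$.
As $\alpha\uparrow1$, the measure $(1-\alpha)(1-\alpha+s)^{-2}ds$ on $[0,1/2]$ tends to a unit mass at zero.
The first part is therefore $(\nu(0)+o(1))/(1-\alpha)$.
The second part is at most $C\int_{1/2}^\alpha(1+q(s))\,ds$, which is $O(|\ln(1-\alpha)|)$ by Gr\"onwall's inequality.
Hence $(1-\alpha)q(\alpha)\to1/Q_0$.
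It remains to use the fact that $q\,\mmse(q)\to\rho$ as $q\to\infty$ \cite{WuVerdu11}.
\end{proof}

\paragraph{Summary and discussion.}
We identified the least asymptotic error of online CS for $\alpha<1$, optimized over rotation-invariant matrices of norm at most one and decoders with subquadratic memory.
The result covers centered finite mixtures of Gaussians and point masses, with positive output noise.
The lower bound holds for any positive noise on the measurement vectors, and it is sharp as that noise tends to zero.
Orthogonality improves on the known curve for independent rows, and no other correlation or repetition of rows does better in this limit.
For Bernoulli--Gaussian signals, the gap suggested in \cite{RKI} persists across this whole class: the error cannot be made to vanish with the noise at any compression rate $\alpha<1$.

Noise on the measurement vectors is essential to our proof, because it is what associates a nearly low-rank matrix $H_b$ with an arbitrary update rule.
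We have not proved the lower bound for decoders that read the vectors exactly.
The corresponding limit for 1-bit measurements, and the optimal error with memory of order $N^2$, are also not determined here.

\end{document}
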